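\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\def\ind{\perp\!\!\!\perp}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
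\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Efficient estimation of sharp instrumental variable bounds\\ with general outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable (IV) bounds the average treatment effect without homogeneity or monotonicity assumptions, and covariates can narrow the bounds. For a binary instrument, exposure and outcome, \citet{levis} showed that the sharp covariate-assisted bounds can be estimated efficiently under a margin condition. Their theorem, and its extensions to larger IV models, use the fact that the conditional bound is the largest of finitely many expressions. This fails for a continuous outcome. We extend the theorem, with the same form of remainder, to discrete, continuous or mixed bounded outcomes, and to instruments and exposures with any finite number of levels. The main tool is a representation of the sharp bound as a concave maximization over a fixed compact subset of Euclidean space that does not depend on the outcome distribution. Our margin condition is implied by the original one in the binary case, and holds automatically when the outcome densities are analytic. Finally, for a binary instrument and exposure with $d$ covariates, $\beta$-smooth outcome densities and margin exponent $\alpha\le1$, the estimator attains the minimax exponent, and root-$n$ estimation is possible if and only if $2\alpha\beta\ge d+1$.
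\end{abstract}

\section{Introduction}

Comparisons between exposed and unexposed groups can mislead when the exposure shares unmeasured causes with the outcome. An instrumental variable (IV) offers a way forward: it shifts the exposure, is as good as randomized, and affects the outcome only through the exposure \citep{air}. These properties do not identify the average treatment effect (ATE), but they do confine it to an interval \citep{manski}. \citet{bp} found the narrowest such interval when all variables are binary, and \citet{kitagawa} did so for a binary instrument and exposure with a continuous outcome.

Covariates may be needed to make an instrument valid, and can tighten the bounds even when they are not. They also make the bounds non-smooth functionals of unknown regression functions. \citet[Theorem 2]{levis} proved that, under a margin condition, a debiased estimator of the covariate-assisted Balke-Pearl bounds is efficient even when these regressions are estimated at nonparametric rates. For continuous outcomes they applied the binary bounds to thresholded outcomes, which is valid but not sharp. They listed sharp bounds for general outcomes, and multi-valued instruments and exposures, as open problems.

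Subsequent work has treated finitely many outcome levels in considerable generality. \citet{benmichael} and \citet{ks} study averages of finite conditional linear programs, and \citet{whitehouse} allow ties among finitely many expressions. Most recently, \citet{skk} obtained efficient influence functions in a general class of response-type models with finite outcomes; their efficiency theory for continuous outcomes is for the sample selection model. Other results for continuous outcomes concern different models. \citet{tan} work under a monotone selection model, and \citet{olivas} give inference under a marginal sensitivity model for bounds over restricted classes of thresholds. Closest in method is the work of \citet{jls} on optimal transport bounds. They average debiased scores built from estimated dual solutions, bound the bias by the product of the errors in the conditional laws and in the dual solutions, and control the latter through a Hoffman constant when the outcome is finite. We use their construction and their product inequality.

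In this paper we prove the theorem of \citet{levis} for the sharp bounds with a general bounded outcome, any finite instrument and exposure, and any restriction on response types. To our knowledge, efficient estimation of these bounds with a continuous outcome was not previously available, even for a binary instrument and exposure. The obstacle is that the dual linear program is infinite-dimensional, and the constants in finite-outcome results deteriorate as the outcome is discretized more finely. We split the program into a choice of finitely many prices and a small linear program at each outcome value. We then show that the prices stay in a fixed compact set whatever the outcome distribution, so that the geometric constants in our analysis do not depend on the number of outcome levels.

Section~\ref{sec:background} sets out the model. Section~\ref{sec:bounds} reviews the binary case and gives our representation of the sharp bounds. Section~\ref{sec:est} contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:margin} verifies its margin condition from primitive assumptions, and Section~\ref{sec:minimax} shows that the resulting exponent is minimax optimal. All proofs are in the appendices.

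\section{Background}\label{sec:background}

\subsection{Notation and Assumptions}

We observe $n$ iid copies of $O=(\bX,Z,A,Y)\sim\Pb$. Here $\bX\in\R^d$ are covariates, the instrument $Z$ and exposure $A$ take values in finite sets $\cZ$ and $\cA$, and the outcome takes values in a Borel set $\mathcal Y\subseteq[0,1]$ containing $0$ and $1$. Let $A(z)$ and $Y(a)$ be the potential exposures and outcomes. The map $R:z\mapsto A(z)$ is the unit's \emph{response type}. Put $\lambda_z(\bX)=\Pb(Z=z\mid\bX)$.

\begin{assumption}[Consistency and exclusion]\label{a:cons}
$A=A(Z)$ and $Y=Y(A)$.
\end{assumption}
\begin{assumption}[Positivity]
$\lambda_z(\bX)\ge\epsilon>0$ almost surely, for all $z\in\cZ$.
\end{assumption}
\begin{assumption}[Unconfoundedness]
$Z\ind (R,\{Y(a):a\in\cA\})\mid\bX$.
\end{assumption}
\begin{assumption}[Response types]\label{a:types}
$R\in\cR$ almost surely, for a known set $\cR\subseteq\cA^{\cZ}$.
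\end{assumption}

Unconfoundedness is stated in the joint form used by \citet{bp}. Assumption~\ref{a:types} is vacuous in our leading case $\cR=\cA^{\cZ}$; a smaller $\cR$ encodes restrictions such as monotonicity.

Fix a probability measure $\nu$ on $\mathcal Y$, which may be discrete, continuous or mixed, and let $\bar\nu$ be its product with counting measure on $\cA$. We suppose that $(A,Y)$ has a $\bar\nu$-density $p_z(a,y\mid\bx)$ given $\bX=\bx$ and $Z=z$. Write $p=(p_z)_{z\in\cZ}$, $p_{\bx}=p(\cdot\mid\bx)$ and $\Qb=\Pb_{\bX}\otimes\bar\nu$. For vectors, $|\cdot|$ is the $\ell_1$ norm. For functions, $\|\cdot\|_s$ is the norm of $L_s(\Qb)$. For vector-valued functions of $(a,y)$ we write $\langle f,q\rangle=\int f^Tq\,d\bar\nu$. Maximizers are always selected measurably.

\subsection{Estimands}

The causal target is a contrast $\tau=\sum_a\omega_a\E\{Y(a)\}$ with known weights $|\omega_a|\le1$. The ATE of a binary exposure has $\omega_a=2a-1$. Our statistical target is the sharp lower bound $\cL=\cL(\Pb)$: the smallest value of $\tau$ among full-data laws that satisfy Assumptions~\ref{a:cons}--\ref{a:types} and generate $\Pb$. Replacing $\omega$ by $-\omega$ gives the negative of the sharp upper bound, so we discuss only $\cL$.

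\section{Partial Identification with General Outcomes}\label{sec:bounds}

\subsection{Review: The Binary Case}

Let $Z$, $A$ and $Y$ be binary, and put $\pi_{ya.z}=\Pb(Y=y,A=a\mid\bX,Z=z)$. The sharp lower bound on the ATE is $\E\{\max_{j\le8}\theta_j(\bX)\}$, where
\begin{align*}
\theta_1&=\pi_{11.1}+\pi_{00.0}-1,&
\theta_5&=\pi_{11.0}-\pi_{11.1}-\pi_{10.1}-\pi_{01.0}-\pi_{10.0},\\
\theta_3&=\pi_{11.1}+\pi_{00.1}-1,&
\theta_7&=\pi_{00.1}-\pi_{01.1}-\pi_{10.1}-\pi_{01.0}-\pi_{00.0},
\end{align*}
and $\theta_2,\theta_4,\theta_6,\theta_8$ arise from $\theta_1,\theta_3,\theta_5,\theta_7$ by exchanging the two instrument arms. Let $G(\bX)$ be the gap between the two largest $\theta_j(\bX)$. \citet{levis} assume
\begin{equation}\label{eq:oldmargin}
\Pb\{G(\bX)\le t\}\lesssim t^\alpha .
\end{equation}
Their estimator averages the doubly robust score of the estimated maximizer. They show that it is asymptotically linear with the efficient influence function, up to a remainder of order
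\begin{equation}\label{eq:oldrem}
\|\wh\lambda-\lambda\|_2\|\wh\pi-\pi\|_2+\|\wh\theta-\theta\|_\infty^{1+\alpha}
\ \lesssim\ \|\wh\lambda-\lambda\|_2\|\wh\pi-\pi\|_2+\|\wh\pi-\pi\|_\infty^{1+\alpha}.
\end{equation}

\subsection{A Finite-Dimensional Representation}

A \emph{price vector} $c$ has one entry $c_{ra}$ for each type $r\in\cR$ and each exposure $a\in r(\cZ)$ that this type can receive. It ranges over the affine space $\cH$ defined by
\[
\sum_{a\in r(\cZ)}c_{ra}=\sum_{a\notin r(\cZ)}\min(\omega_a,0),\qquad r\in\cR .
\]
Let $\cR_a=\{r\in\cR:a\in r(\cZ)\}$. Given a constant $B$, define
\begin{align*}
\cD_{ay}(c)&=\Big\{u\in[-B,B]^{\cZ}:\ \sum_{z:\,r(z)=a}u_z\le\omega_ay+c_{ra}\ \text{ for all }r\in\cR_a\Big\},\\
\Gamma(c;q)&=\int\max_{u\in\cD_{ay}(c)}u^Tq(a,y)\;d\bar\nu(a,y).
\end{align*}
The function $\Gamma$ is concave in $c$.

\begin{theorem}\label{thm:rep}
There are a compact polytope $\cC\subseteq\cH$ and a constant $B$, depending only on $(\cZ,\cA,\cR,\omega)$, with the following properties. The sets $\cD_{ay}(c)$, $c\in\cC$, are nonempty. For every $\nu$ and every $\Pb$ satisfying Assumptions~\ref{a:cons}--\ref{a:types},
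\begin{equation}\label{eq:rep}
\cL(\Pb)=\E\{\gamma(\bX)\},\qquad\gamma(\bx)=\max_{c\in\cC}\Gamma(c;p_{\bx}).
\end{equation}
\end{theorem}

Pricing the constraints that link otherwise separate linear programs is a classical device \citep{dw}. The important part of Theorem~\ref{thm:rep} is that one compact set of prices serves for all outcome distributions, including those on the boundary of the model. From now on we fix a pair $(\cC,B)$ with the stated properties.

\subsection{Motivating Illustration}

Call the \emph{two-by-two model} the case where $Z$ and $A$ are binary, types are unrestricted, and $\tau$ is the ATE. Here a single price suffices. Put
\[
h_c(a,y)=(2a-1)(y-c),\qquad k_c(a,y)=\{(2a-1)(a+y-2c)\}_+ .
\]

\begin{proposition}\label{prop:22}
In the two-by-two model, the conclusions of Theorem~\ref{thm:rep} hold with $B=1$ and a segment $\cC$, parametrized by $c\in[0,1]$, on which
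\begin{equation}\label{eq:22}
\Gamma(c;q)=\int h_c\,(q_0+q_1)\,d\bar\nu-\int k_c\min(q_0,q_1)\,d\bar\nu,\qquad q\ge0 .
\end{equation}
\end{proposition}

We always use this choice in the two-by-two model. It gives a dual form of the bound of \citet{kitagawa}, so here it is the estimation theory that is new.

The sharp bounds can be much narrower than thresholded ones. Split $[0,1]$ into $2N$ equal intervals. Let half of the population be compliers, whose potential outcomes are uniform on the even intervals, and half be defiers, whose potential outcomes are uniform on the odd ones. Then $\min(p_0,p_1)=0$, and applying \eqref{eq:22} to $Y$ and to $1-Y$ shows that the ATE is point identified. However, $\Pb(Y\le t,A=a\mid Z=z)$ differs between the arms by at most $1/(2N)$. The Balke-Pearl bounds have width one when the arms agree, so their integral over thresholds \citep[Section 6]{levis} has width $1-O(1/N)$.

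One might instead cut $Y$ into $J$ bins and apply a finite-outcome theorem. Sharpness then requires $J\to\infty$. For bounded densities, changing the arm selected by the minimum in \eqref{eq:22} on one bin changes the value by $O(1/J)$ at every $\bx$. A gap condition like \eqref{eq:oldmargin} therefore cannot hold uniformly in $J$.

\section{Sharp Bound Estimation Under a Margin Condition}\label{sec:est}

\subsection{An infeasible estimator}

A \emph{certificate} is a function $f(\bx,a,y)\in\cD_{ay}\{c(\bx)\}$, for some price function $c(\bx)\in\cC$. Write $f_{\bx}=f(\bx,\cdot,\cdot)$. Every certificate satisfies $\langle f_{\bx},p_{\bx}\rangle\le\gamma(\bx)$, and we call it \emph{optimal} if equality holds almost surely. Its doubly robust score is
\[
\varphi(O;\Pb,f)=\sum_zm_z(\bX)+\frac{f_Z(\bX,A,Y)-m_Z(\bX)}{\lambda_Z(\bX)},
\qquad m_z(\bx)=\int f_z(\bx,\cdot)\,p_z(\cdot\mid\bx)\,d\bar\nu .
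\]
If $f$ is optimal, the infeasible sample average $\Pn\varphi(O;\Pb,f)$ is unbiased for $\cL$. As in \citet{levis}, efficiency refers to the nonparametric model, to which $\cL$ is extended by \eqref{eq:rep}. We use the paths $d\Pb_t=(1+tv)\,d\Pb$ with $v$ bounded and of mean zero.

\begin{proposition}\label{prop:eif}
The functional $\cL$ is pathwise differentiable at $\Pb$ if and only if all optimal certificates have the same score almost surely. That score is then the uncentered efficient influence function.
\end{proposition}

\citet{lvdl} proved the analogous statement for the value of an optimal treatment rule.

\subsection{Estimation \& Inference}

Let $\wh\Pb$ stand for estimates $(\wh p,\wh\lambda)$, where each $\wh p_z(\cdot\mid\bx)$ is a strictly positive probability density. These estimates need not be compatible with the IV model. Writing $S_{ay}(c,q)=\argmax_{u\in\cD_{ay}(c)}u^Tq$, we choose
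\[
\wh c(\bx)\in\argmax_{c\in\cC}\Gamma(c;\wh p_{\bx}),\qquad
\wh f(\bx,a,y)\in S_{ay}\{\wh c(\bx),\wh p(a,y\mid\bx)\},
\]
and estimate the bound by
\[
\wh\cL=\Pn\varphi(O;\wh\Pb,\wh f\,).
\]
In the two-by-two model this requires only a one-dimensional concave maximization at each $\bx$. One then takes $\wh f_z=h_{\wh c}-k_{\wh c}$ in the arm with the smaller estimated density, and $\wh f_z=h_{\wh c}$ in the other.

Condition \eqref{eq:oldmargin} says that a small error in the nuisance functions rarely changes the maximizer. We impose the same requirement on each of our two maximizations. Let $\cC^*(\bx)=\argmax_{c\in\cC}\Gamma(c;p_{\bx})$. With $p=p(a,y\mid\bx)$ in the first line, define
\begin{align*}
\Delta(\bx,a,y)&=\inf\big\{|q-p|:\ q\in(0,\infty)^{\cZ},\ S_{ay}(c,q)\not\subseteq S_{ay}(c,p)\text{ for some }c\in\cC^*(\bx)\big\},\\
\mu(\bx,t)&=\sup\Big\{\dist\{c,\cC^*(\bx)\}:\ c\in\argmax_{\cC}\Gamma(\cdot\,;q),\ \int|q-p_{\bx}|\,d\bar\nu\le t\Big\}.
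\end{align*}
In the second line $q$ ranges over vectors of strictly positive probability densities. We set $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

\begin{assumption}[Margin condition]\label{a:margin}
For some $\alpha>0$ and all $t>0$,
\[
\Qb(\Delta\le t)\lesssim t^\alpha\qquad\text{and}\qquad\E\{\mu(\bX,t)\}\lesssim t^\alpha .
\]
\end{assumption}

The first inequality limits how often the small linear programs are close to switching solutions. The second limits how far, on average, the prices can move. Exact ties are allowed in both. Section~\ref{sec:margin} gives sufficient conditions in terms of the observed densities.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:cons}--\ref{a:margin} hold. Suppose that $(\wh p,\wh\lambda)$ is computed from an independent training sample, that $\wh\lambda_z\ge\epsilon$, and that $\|\wh\lambda-\lambda\|_2+\|\wh p-p\|_2=o_\Pb(1)$. Then there is an optimal certificate $f^\circ$, depending on the data only through the training sample, such that for each $s\in[1,\infty]$,
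\begin{align*}
\wh\cL-\cL&=(\Pn-\Pb)\varphi(O;\Pb,f^\circ)\\
&\quad+O_\Pb\Big(\|\wh\lambda-\lambda\|_2\|\wh p-p\|_2+\|\wh p-p\|_s^{\,s(1+\alpha)/(s+\alpha)}\Big)+o_\Pb(n^{-1/2}).
\end{align*}
For $s=\infty$ the exponent is $1+\alpha$. The constant in the $O_\Pb$ term depends only on $(\cZ,\cA,\cR,\cC,B,\epsilon)$ and the constants in Assumption~\ref{a:margin}.
\end{theorem}

For $s=\infty$ the remainder is the right side of \eqref{eq:oldrem}, with densities in place of cell probabilities. In particular, when $\alpha=1$ it suffices that $\|\wh\lambda-\lambda\|_2$ and $\|\wh p-p\|_\infty$ be $o_\Pb(n^{-1/4})$. The exponents for finite $s$ match those known for a maximum of finitely many regressions \citep{at,kallus,whitehouse}.

\begin{corollary}\label{cor:wald}
In Theorem~\ref{thm:main}, suppose that the remainder is $o_\Pb(n^{-1/2})$ for some $s$.
\begin{enumerate}
\item[(i)] If $\cL$ is pathwise differentiable at $\Pb$, then $\wh\cL$ is asymptotically linear with the efficient influence function.
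\item[(ii)] Whether or not it is, $\sqrt n(\wh\cL-\cL)/\wh\sigma\rightsquigarrow N(0,1)$, where $\wh\sigma^2$ is the sample variance of $\varphi(O;\wh\Pb,\wh f\,)$, provided the scores of optimal certificates have variances bounded away from zero. This holds if $\Var\{\gamma(\bX)\}>0$.
\end{enumerate}
\end{corollary}

In case (i) the leading term does not depend on the training sample. Averaging the expansion over a fixed number of folds therefore shows that the cross-fitted estimator is efficient on a single sample.

\begin{remark}
Even without Assumption~\ref{a:margin}, the conditional mean of $\wh\cL$ exceeds $\cL$ by at most a constant times $\|\wh\lambda-\lambda\|_2\|\wh p-p\|_2$; see \eqref{eq:bias}. In a trial with known $\lambda$, a poor density estimate can only bias the bound outward. This is the weak duality property emphasized by \citet{jls}.
\end{remark}

\section{Verifying the Margin Condition}\label{sec:margin}

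Both parts of Assumption~\ref{a:margin} can be checked at the true law, without reference to perturbed densities. Define
\[
\bar\mu(\bx,t)=\sup\big\{\dist\{c,\cC^*(\bx)\}:\ c\in\cC,\ \gamma(\bx)-\Gamma(c;p_{\bx})\le t\,\dist\{c,\cC^*(\bx)\}\big\}.
\]

\begin{proposition}\label{prop:criteria}
There are a finite set $\cV\subset\R^{\cZ}$ and a constant $C$, depending only on $(\cZ,\cA,\cR)$, such that
\[
\Delta\ge\min\{|v^Tp|:\ v\in\cV,\ v^Tp\ne0\}\qquad\text{and}\qquad\mu(\bx,t)\le\bar\mu(\bx,Ct).
\]
\end{proposition}

Thus $\alpha=1$ holds if $\Qb(0<|v^Tp|\le t)\lesssim t$ for each $v\in\cV$, and $\gamma(\bx)-\Gamma(c;p_{\bx})\ge\kappa(\bx)\dist\{c,\cC^*(\bx)\}^2$ with $\E\{1/\kappa(\bX)\}<\infty$. In the following three settings, no separate assumption on the prices is needed.

\begin{theorem}\label{thm:verify}
\leavevmode
\begin{enumerate}
\item[(i)] In the two-by-two model with a binary outcome, \eqref{eq:oldmargin} implies Assumption~\ref{a:margin} with the same $\alpha$. The estimator of \citet{levis}, computed from positive probability vectors $\wh\pi_{\cdot\cdot.z}$, is a version of $\wh\cL$.
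\item[(ii)] In the two-by-two model, suppose that for some $\epsilon'>0$ and all $(\bx,a)$, the measure $\min_zp_z(a,y\mid\bx)\,\nu(dy)$ is at least $\epsilon'$ times Lebesgue measure on $[0,1]$. If
\begin{equation}\label{eq:cross}
\Qb(0<|p_1-p_0|\le t)\le Ht^\alpha\quad\text{for all }t>0,
\end{equation}
with $H<\infty$ and $\alpha\in(0,1]$, then Assumption~\ref{a:margin} holds with this $\alpha$. If also $p_1\ne p_0$ $\Qb$-almost everywhere, then $\cL$ is pathwise differentiable.
\item[(iii)] Let $(\cZ,\cA,\cR,\omega)$ be arbitrary. Suppose that $\nu$ is Lebesgue measure, that $\bX$ has a bounded density on $[0,1]^d$, and that each $(\bx,y)\mapsto p_z(a,y\mid\bx)$ is real analytic on a neighborhood of $[0,1]^{d+1}$. Then Assumption~\ref{a:margin} holds for some $\alpha>0$.
\end{enumerate}
\end{theorem}

By (i), Theorem~\ref{thm:main} recovers the binary result in the form given by the right side of \eqref{eq:oldrem}. Part (ii) allows atoms, as with zero-inflated outcomes, and restricts only how the densities in the two arms cross. In (iii), the exponent $2(1+\alpha)/(2+\alpha)$ for $s=2$ exceeds one whatever the value of $\alpha$. Corollary~\ref{cor:wald} then needs no margin assumption, as long as $\wh p$ has the rate $n^{-1/2}(\log n)^{O(1)}$ typical of analytic classes and $\wh\lambda$ converges at any polynomial rate.

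\section{Minimax Optimality}\label{sec:minimax}

\citet[Remark 1]{levis} conjectured that their direct estimator is rate-optimal, up to logarithms and higher-order corrections. We now show that our estimator has the optimal exponent for continuous outcomes in randomized trials.

Consider the two-by-two model with $\nu$ equal to Lebesgue measure, $\lambda_z=1/2$, and $\bX$ uniform on $[0,1]^d$, where $d\ge0$. Let $\mathcal P(\alpha,\beta,H)$ be the set of laws in this model that satisfy \eqref{eq:cross}, and for which the four functions $(\bx,y)\mapsto p_z(a,y\mid\bx)$ are at least $1/H$ and have H\"older norm of order $\beta$ at most $H$.

\begin{theorem}\label{thm:minimax}
Let $\alpha\in(0,1]$ and $\beta>0$, let $H$ be sufficiently large depending on $(\alpha,\beta,d)$, and put
\[
\rho=\min\Big\{\frac12,\ \frac{(1+\alpha)\beta}{2\beta+d+1}\Big\}.
\]
Then for every $\eta>0$,
\[
n^{-\rho-\eta}\ \lesssim\ \inf_{T_n}\ \sup_{\Pb\in\mathcal P(\alpha,\beta,H)}\E\,|T_n-\cL(\Pb)|\ \lesssim\ n^{-\rho},
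\]
where the infimum is over all estimators. The upper bound is attained by $\wh\cL$, with half of the sample used for training. In particular, the rate $n^{-1/2}$ is attainable if and only if $2\alpha\beta\ge d+1$.
\end{theorem}

The outcome thus acts as one more covariate. Even in a trial with no covariates, where the Balke-Pearl bounds can always be estimated at rate $n^{-1/2}$, the sharp bounds for a continuous outcome require $2\alpha\beta\ge1$. The lower bound uses moment-matching priors, following \citet{lns} and \citet{cailow}.

\section{Discussion}

We have shown that margin-based efficient estimation of sharp IV bounds does not require a finite outcome space. Once finitely many prices are fixed, the problem separates across outcome values, and the prices stay bounded uniformly over outcome distributions. This gives one estimator and one expansion for binary, ordinal, continuous and mixed outcomes, with multi-valued instruments and exposures.

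Several limitations remain. The number of prices and the size of $\cC$ can grow rapidly with the numbers of instrument and exposure levels, and continuous instruments and exposures are not covered. The exponent in Theorem~\ref{thm:verify}(iii) is not explicit. Theorem~\ref{thm:minimax} determines the minimax exponent for $\alpha\le1$ and known $\lambda$, but not subpolynomial factors. Finally, we have not studied finite-sample performance, which will depend on the quality of the conditional density estimates.

\appendix

\section{Proofs of Results in Section~\ref{sec:bounds}}

We begin with three standard facts about linear programs.

\begin{lemma}\label{lem:lp}
Fix a matrix $M$, and let $K(b)=\{u:Mu\le b\}$. There are a constant $C$ and a finite set $\cV=-\cV$ of vectors with $|v|=1$, depending only on $M$, such that the following hold.
\begin{enumerate}
\item[(i)] A linear function with a finite maximum on $K(b)$ has a maximizer with $|u|\le C|b|$.
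\item[(ii)] If a linear function has finite maxima on $K(b)$ and $K(b')$, then each maximizer on $K(b)$ is within $C|b-b'|$ of a maximizer on $K(b')$.
\item[(iii)] Let $K(b)$ be nonempty and bounded. If $v^To'>0$ for all $v\in\cV$ with $v^To>0$, then every maximizer of $u^To'$ on $K(b)$ also maximizes $u^To$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set of maximizers contains a minimal face, which has the form $\{u:M_Iu=b_I\}$ for a set of rows $I$. Applying the pseudoinverse of $M_I$ to $b_I$ gives (i). Part (ii) is Theorem 10.5 of \citet{schrijver}. For (iii), let $\cV$ consist of the unit vectors spanning those kernels of submatrices $M_I$ that are one-dimensional. Every edge of $K(b)$ is parallel to one of them. At a vertex that maximizes $u^To'$, each outgoing edge direction has $v^To'\le0$. Hence $v^To\le0$, and the vertex maximizes $u^To$. Every maximizer of $u^To'$ is a convex combination of such vertices.
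\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}

Let $\cD^\infty$ and $\Gamma^\infty$ be defined like $\cD$ and $\Gamma$, but without the restriction $u\in[-B,B]^{\cZ}$. Each $\cD^\infty_{ay}(c)$ is nonempty, since it contains all sufficiently negative vectors. For $q\in\R^{\cZ}$, define the bounded polyhedron
\[
K_a(q)=\Big\{g\in[0,\infty)^{\cR_a}:\ \sum_{r:\,r(z)=a}g_r=q_z\text{ for all }z\Big\}.
\]
Write $c_a=(c_{ra})_{r\in\cR_a}$. If $K_a(q)$ is nonempty, linear programming duality gives
\begin{equation}\label{eq:lpdual}
\max_{u\in\cD^\infty_{ay}(c)}u^Tq=\min_{g\in K_a(q)}g^T(\omega_ay\one+c_a).
\end{equation}

\paragraph{Step 1: duality.}
Let $\mathcal G$ be the set of measurable arrays $g_{ra}(\bx,y)$ with $(g_{ra}(\bx,y))_r\in K_a\{p(a,y\mid\bx)\}$ almost everywhere. This set is convex, closed, and dominated by an integrable function, so it is weakly compact in $L_1$. Call $g$ \emph{balanced} if, for each $r$ and almost every $\bx$, the mass $w_r(\bx)=\int g_{ra}(\bx,y)\,d\nu(y)$ is the same for all $a\in r(\cZ)$.

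A compatible full-data law yields a balanced $g\in\mathcal G$, namely the densities of $\Pb\{R=r,Y(a)\in dy\mid\bX=\bx\}$. These exist because, for $a=r(z)$, this measure is dominated by $p_z(a,y\mid\bx)\nu(dy)$. The value of $\tau$ under this law is at least
\begin{equation}\label{eq:primal}
\E\sum_r\Big\{\sum_{a\in r(\cZ)}\int\omega_ay\,g_{ra}(\bX,y)\,d\nu(y)+w_r(\bX)\sum_{a\notin r(\cZ)}\min(\omega_a,0)\Big\}.
\end{equation}
Conversely, let $g\in\mathcal G$ be balanced. Given $\bX$, and independently of $Z$, draw $R=r$ with probability $w_r$. Then draw $Y(a)$ from $g_{ra}/w_r$ for $a\in r(\cZ)$, and set $Y(a)=\one(\omega_a<0)$ for other $a$. This law generates $\Pb$ and attains \eqref{eq:primal}. So $\cL$ is the minimum of \eqref{eq:primal} over balanced $g$.

For bounded measurable $c(\bx)\in\cH$, put
\[
\Lambda(g,c)=\E\sum_{r}\sum_{a\in r(\cZ)}\int\{\omega_ay+c_{ra}(\bX)\}\,g_{ra}(\bX,y)\,d\nu(y).
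\]
If $g$ is balanced, this equals \eqref{eq:primal} for every $c$. Otherwise its supremum over $c$ is infinite. The function $\Lambda$ is affine and continuous in each argument, and $\mathcal G$ is weakly compact and convex. The minimax theorem \citep{sion} and \eqref{eq:lpdual} therefore give
\begin{equation}\label{eq:dual}
\cL=\sup_{c(\cdot)}\ \min_{g\in\mathcal G}\Lambda(g,c)=\sup_{c(\cdot)}\ \E\,\Gamma^\infty\{c(\bX);p_{\bX}\}.
\end{equation}
Inserting one balanced $g$ in \eqref{eq:lpdual} also shows that $\Gamma^\infty(\cdot\,;p_{\bx})$ is bounded above on $\cH$, for almost every $\bx$.

\paragraph{Step 2: the prices can be bounded.}
Fix such an $\bx$ and any $c\in\cH$. The constraint matrix of $K_a(q)$ does not depend on $q$. Let $\cV_a$ be its set of directions from Lemma~\ref{lem:lp}. Let $\Omega$ be the polyhedron of all $c'\in\cH$ such that, for every $a$ and $v\in\cV_a$,
\[
v^Tc'_a=v^Tc_a\ \text{ if }|v^Tc_a|\le2,\qquad\qquad v^Tc'_a\ge2\ \text{ if }v^Tc_a>2 .
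\]
Then $c\in\Omega$. Since $|\omega_ay\,v^T\one|\le1$ and $\cV_a$ is symmetric, the sign of $v^T(\omega_ay\one+c'_a)$ is the same for all $c'\in\Omega$. This holds for every $y\in[0,1]$ at once. By Lemma~\ref{lem:lp}(iii), a minimizer in \eqref{eq:lpdual} for $c$ remains a minimizer for every $c'\in\Omega$. Integrating over $(a,y)$ shows that $\Gamma^\infty(\cdot\,;p_{\bx})$ is affine on $\Omega$.

This affine function is bounded above. The constraint matrix of $\Omega$ is one of finitely many, and its right-hand sides are bounded by $\max(2,|\cA|)$. By Lemma~\ref{lem:lp}(i), some $c'\in\Omega$ satisfies $|c'|\le B_0$ and $\Gamma^\infty(c';p_{\bx})\ge\Gamma^\infty(c;p_{\bx})$, where $B_0$ depends only on $(\cZ,\cA,\cR)$. Take $\cC=\{c\in\cH:|c|\le B_0\}$.

\paragraph{Step 3: the box.}
Apply Lemma~\ref{lem:lp}(i) to $\cD^\infty_{ay}(c)$ for $c\in\cC$. It gives a constant $B$ such that $[-B,B]^{\cZ}$ contains a point of this set, and contains a maximizer in \eqref{eq:lpdual} whenever the maximum is finite. Thus $\Gamma(\cdot\,;p_{\bx})=\Gamma^\infty(\cdot\,;p_{\bx})$ on $\cC$. By Lemma~\ref{lem:lp}(ii) this function is continuous in $c$, so it has a maximizer that is measurable in $\bx$. Now \eqref{eq:dual} gives \eqref{eq:rep}. \qed

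\subsection{Proof of Proposition~\ref{prop:22}}

Always-takers have price $-1$ and never-takers have price $0$. Write the prices of compliers as $-(2a-1)c$ and those of defiers as $-(2a-1)c'$. Adding $(t,-t)$ to $(u_0,u_1)$ maps $\cD^\infty_{ay}(c,c')$ onto $\cD^\infty_{ay}(c+t,c'-t)$. This leaves $\Gamma^\infty(\cdot\,;p_{\bx})$ unchanged, since both densities integrate to one. We may therefore take $c=c'$. The constraints become
\[
u_0\le h_c,\qquad u_1\le h_c,\qquad u_0+u_1\le2h_c-k_c .
\]
For $q\ge0$ the maximum of $u^Tq$ is attained at $(h_c-k_c,h_c)$ or $(h_c,h_c-k_c)$, which gives \eqref{eq:22}. At $q=p_{\bx}$, this expression is bounded above in $c\in\R$, and is affine on $(-\infty,0]$ and on $[1,\infty)$. It is therefore maximized in $[0,1]$. For such $c$, both $h_c$ and $h_c-k_c$ lie in $[-1,1]$. \qed

\section{Proofs of Results in Section~\ref{sec:est}}

\subsection{Proof of Proposition~\ref{prop:eif}}

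Let $\cL_f(\Pb)=\E\{f_Z(\bX,A,Y)/\lambda_Z(\bX)\}$, so that $\cL=\max_f\cL_f$ over certificates. Along a path with score $v$, the instrument probabilities are $\lambda_z\{1+t\E(v\mid\bX,Z=z)\}/\{1+t\E(v\mid\bX)\}$. Hence, uniformly in $f$,
\[
\cL_f(\Pb_t)=\cL_f(\Pb)+t\,\E\{\varphi(O;\Pb,f)\,v\}+O(t^2).
\]
The pairs $(c,f)$ that define certificates form a bounded, closed, convex subset of $L_2(\Qb)$, so the certificates form a weakly compact set. They are uniformly bounded, so the first two terms on the right are weakly continuous in $f$.

Let $f_t$ be optimal at $\Pb_t$. Every weak limit of $f_t$ as $t\downarrow0$ is optimal at $\Pb$. Up to $O(t)$, the quotient $\{\cL(\Pb_t)-\cL(\Pb)\}/t$ is at most $\E\{\varphi(O;\Pb,f_t)v\}$, and is at least $\E\{\varphi(O;\Pb,f)v\}$ for each optimal $f$. The right derivative is therefore the maximum of $\E\{\varphi(O;\Pb,f)v\}$ over optimal $f$. Likewise, the left derivative is the minimum. All these scores have mean $\cL$, so the two derivatives agree for every $v$ exactly when the scores coincide. \qed

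\subsection{Proof of Theorem~\ref{thm:main}}

We condition on the training sample. Put $e=|\wh p-p|$ and $\bar e(\bx)=\int e\,d\bar\nu$. By Jensen's inequality, $\|\bar e\|_s\lesssim\|e\|_s$.

We first construct $f^\circ$. Let $c^\circ(\bx)$ be a point of $\cC^*(\bx)$ nearest to $\wh c(\bx)$, so that $|\wh c-c^\circ|\le\mu(\bx,\bar e)$. Let $f^\circ(\bx,a,y)$ be a point of $S_{ay}(c^\circ,p)$ nearest to $\wh f(\bx,a,y)$. Then $f^\circ$ is an optimal certificate. By Lemma~\ref{lem:lp}(ii), some $u\in S_{ay}(c^\circ,\wh p)$ satisfies $|u-\wh f|\lesssim|\wh c-c^\circ|$. If $e<\Delta$, then $u\in S_{ay}(c^\circ,p)$ by the definition of $\Delta$. Since certificates are bounded,
\begin{equation}\label{eq:close}
|\wh f-f^\circ|\lesssim\mu(\bx,\bar e)+\one(\Delta\le e).
\end{equation}
Write $\wh\varphi=\varphi(O;\wh\Pb,\wh f\,)$ and $\varphi^\circ=\varphi(O;\Pb,f^\circ)$. Then
\[
\wh\cL-\cL=(\Pn-\Pb)\varphi^\circ+R_1+R_2,\qquad R_1=(\Pn-\Pb)(\wh\varphi-\varphi^\circ),\quad R_2=\Pb\wh\varphi-\cL .
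\]

\subsubsection{Term $R_1$}

The function $\mu$ is bounded and is nondecreasing in its second argument. By \eqref{eq:close}, Assumption~\ref{a:margin} and Markov's inequality, for every $t>0$,
\[
\|\wh f-f^\circ\|_1\lesssim\E\mu(\bX,t)+\Qb(\Delta\le t)+\Pb(\bar e>t)+\Qb(e>t)\lesssim t^\alpha+\|e\|_2^2/t^2 .
\]
Thus $\|\wh f-f^\circ\|_1=o_\Pb(1)$. The law of $(\bX,A,Y)$ is absolutely continuous with respect to $\Qb$, and certificates are bounded. It follows that $\Pb|\wh f-f^\circ|^2=o_\Pb(1)$. The regressions in the two scores satisfy
\[
|\wh m_z-m_z^\circ|\le B\bar e+\int|\wh f_z-f_z^\circ|\,p_z\,d\bar\nu .
\]
Together with $\lambda_z,\wh\lambda_z\ge\epsilon$ and the consistency of $\wh\lambda$, this gives $\Pb(\wh\varphi-\varphi^\circ)^2=o_\Pb(1)$. By Chebyshev's inequality, $R_1=o_\Pb(n^{-1/2})$.

\subsubsection{Term $R_2$}

Conditioning on $(\bX,Z)$ gives
\begin{equation}\label{eq:bias}
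R_2=\sum_z\E\Big\{\Big(\frac{\lambda_z}{\wh\lambda_z}-1\Big)\int\wh f_z\,(p_z-\wh p_z)\,d\bar\nu\Big\}-W,
\qquad W=\E\langle f^\circ_{\bX}-\wh f_{\bX},p_{\bX}\rangle\ge0 .
\end{equation}
By the Cauchy-Schwarz inequality, the sum is at most a constant times $\|\wh\lambda-\lambda\|_2\|e\|_2$ in absolute value. The certificate $\wh f$ is optimal for $\wh p$, so $\langle f^\circ_{\bx}-\wh f_{\bx},\wh p_{\bx}\rangle\le0$. Using \eqref{eq:close},
\begin{equation}\label{eq:regret}
W\le\E\langle f^\circ_{\bX}-\wh f_{\bX},\,p_{\bX}-\wh p_{\bX}\rangle
\lesssim\E\{\bar e\,\mu(\bX,\bar e)\}+\int e\,\one(\Delta\le e)\,d\Qb .
\end{equation}
Split the two terms according to whether $\bar e\le t$ and whether $e\le t$. For finite $s$,
\[
W\lesssim t\,\E\mu(\bX,t)+t\,\Qb(\Delta\le t)+t^{1-s}\|e\|_s^s\lesssim t^{1+\alpha}+t^{1-s}\|e\|_s^s .
\]
The choice $t=\|e\|_s^{s/(s+\alpha)}$ gives the stated bound. For $s=\infty$, take $t$ equal to $|\cA|\,\|e\|_\infty$, which bounds both $e$ and $\bar e$. None of the constants in the bound on $R_2$ involves $\nu$, except through Assumption~\ref{a:margin}. \qed

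\subsection{Proof of Corollary~\ref{cor:wald}}

Part (i) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:eif}. For (ii), the scores are uniformly bounded and $\Pb(\wh\varphi-\varphi^\circ)^2=o_\Pb(1)$, so $\wh\sigma^2-\Var(\varphi^\circ)=o_\Pb(1)$. Now apply the Berry-Esseen theorem to $(\Pn-\Pb)\varphi^\circ$, conditionally on the training sample. Finally, $\E(\varphi^\circ\mid\bX)=\gamma(\bX)$ implies $\Var(\varphi^\circ)\ge\Var\{\gamma(\bX)\}$. \qed

\section{Proofs of Results in Section~\ref{sec:margin}}

\subsection{Proof of Proposition~\ref{prop:criteria}}

Let $\cV$ be the union over $a$ of the sets of directions that Lemma~\ref{lem:lp} assigns to the constraint matrices of $\cD_{ay}(c)$. If $|q-p|$ is smaller than every nonzero $|v^Tp|$, then $v^Tp>0$ implies $v^Tq>0$. Lemma~\ref{lem:lp}(iii) gives $S_{ay}(c,q)\subseteq S_{ay}(c,p)$, which proves the bound on $\Delta$.

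Next fix $(a,y)$, and let $V(c,q)=\max_{u\in\cD_{ay}(c)}u^Tq$ and $q_t=p+t(q-p)$. The function $t\mapsto V(c,q_t)$ is convex and piecewise affine. Wherever it is differentiable, its derivative is $u^T(q-p)$ for every $u\in S_{ay}(c,q_t)$. By Lemma~\ref{lem:lp}(ii), the derivatives for two prices $c$ and $c'$ differ by at most $C|c-c'|\,|q-p|$. Integrating over $t\in[0,1]$ and then over $(a,y)$,
\[
\big|\{\Gamma(c;q)-\Gamma(c;p_{\bx})\}-\{\Gamma(c';q)-\Gamma(c';p_{\bx})\}\big|\le C|c-c'|\int|q-p_{\bx}|\,d\bar\nu .
\]
Let $c$ maximize $\Gamma(\cdot\,;q)$, and let $c'$ be a nearest point of $\cC^*(\bx)$. The left side is then at least $\gamma(\bx)-\Gamma(c;p_{\bx})$. This proves the bound on $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:verify}}

In the two-by-two model, for $q>0$ the set $S_{ay}(c,q)$ lies on the segment joining $(h_c-k_c,h_c)$ and $(h_c,h_c-k_c)$, and is determined by the sign of $q_1-q_0$. Therefore
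\begin{equation}\label{eq:delta22}
\Delta\ge|p_1-p_0|,\qquad\text{and $\Delta=\infty$ if $p_1=p_0$ or if $k_c=0$ for all $c\in\cC^*(\bx)$.}
\end{equation}

\paragraph{Part (i).}
Take $\nu$ uniform on $\{0,1\}$, so that $p_z(a,y\mid\bx)=2\pi_{ya.z}(\bx)$. The function \eqref{eq:22} is affine on $[0,1/2]$ and on $[1/2,1]$. At each of the knots $0$, $1/2$ and $1$, exactly two cells $(a,y)$ have $k_c>0$. Selecting an arm in place of the minimum in each of these cells gives four expressions, whose maximum is $\Gamma$. At $c=1/2$ they are $\theta_1,\dots,\theta_4$. At the other knots they are as follows.
\[
\begin{array}{c|c|c}
&\text{different arms}&\text{same arm}\\\hline
c=0&\theta_5,\ \theta_6&\theta_1-\pi_{10.1},\ \ \theta_2-\pi_{10.0}\\
c=1&\theta_7,\ \theta_8&\theta_1-\pi_{01.0},\ \ \theta_2-\pi_{01.1}
\end{array}
\]
We may thus take $\wh f$ to be the certificate of a largest $\wh\theta_j$. Its score is the doubly robust score of $\theta_j$, which gives the estimator of \citet{levis}.

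Suppose that $q>0$ and $\int|q-p_{\bx}|\,d\bar\nu<G(\bx)/2$. Then the same $\theta_j$ is uniquely largest at $q$ and at $p_{\bx}$. At $q$, each same-arm expression in the table is strictly below $\theta_1$ or $\theta_2$. So $\Gamma(\cdot\,;q)$ is maximized only at the knot belonging to $\theta_j$, and this knot lies in $\cC^*(\bx)$. Hence $\mu(\bx,t)\lesssim\one\{G(\bx)\le2t\}$.

Now suppose that $k_c(a,y)>0$ for some $c\in\cC^*(\bx)$. Since $k_c(a,y)$ is monotone in $c$, we may take $c$ to be an endpoint of $\cC^*(\bx)$, which is a knot. Start from an optimal selection of arms at $c$, and switch the arm in cell $(a,y)$. The value falls by $k_c|\pi_{ya.1}-\pi_{ya.0}|\le|p_1-p_0|$. The expressions before and after the switch are bounded above by $\theta_j$ and $\theta_{j'}$ with $j\ne j'$, so the value falls by at least $G(\bx)$. By \eqref{eq:delta22}, $\Delta\ge G$. Both parts of Assumption~\ref{a:margin} now follow from \eqref{eq:oldmargin}.

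\paragraph{Part (ii).}
The first half of Assumption~\ref{a:margin} follows from \eqref{eq:cross} and \eqref{eq:delta22}. For the second half, note that $k_c(a,y)-|(a+y)/2-c|$ is affine in $c$. Up to an affine function of $c$, therefore,
\[
-\Gamma(c;p_{\bx})=\int\Big|\frac{a+y}2-c\Big|\min(p_0,p_1)\,d\bar\nu .
\]
The image of $\min(p_0,p_1)\,d\bar\nu$ under $(a,y)\mapsto(a+y)/2$ is at least $2\epsilon'$ times Lebesgue measure on $[0,1]$. So $\Gamma(c;p_{\bx})+2\epsilon'c^2$ is concave on $[0,1]$. The maximizer $c^*(\bx)$ of $\Gamma(\cdot\,;p_{\bx})$ is then unique, and $\gamma(\bx)-\Gamma(c;p_{\bx})\ge2\epsilon'\{c-c^*(\bx)\}^2$. Proposition~\ref{prop:criteria} gives
\begin{equation}\label{eq:mulin}
\mu(\bx,t)\lesssim\min(t,1)\le t^\alpha .
\end{equation}
If $p_1\ne p_0$, all members of $S_{ay}(c^*,p)$ agree in each coordinate $z$ with $p_z>0$. The optimal score is then unique, and Proposition~\ref{prop:eif} applies.

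\paragraph{Part (iii).}
We use the following properties of globally subanalytic sets and functions \citep{vdd}. They include semialgebraic sets and the restrictions of analytic functions to compact boxes. They are closed under first-order definitions, and they admit finite cylindrical cell decompositions. In one variable, such a function has a convergent Puiseux expansion at $0+$. We also use the theorem of \citet{clr}: the volume of the fibers of a bounded globally subanalytic family is a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms.

These facts have the following consequence. Let $F(w,t)\ge0$ be bounded and globally subanalytic on $[0,1]^k\times(0,1]$, with $F(w,t)\to0$ as $t\downarrow0$ for each $w$. Then
\begin{equation}\label{eq:loj}
\int F(w,t)\,dw\lesssim t^\alpha\quad\text{for some }\alpha>0 .
\end{equation}
Indeed, the integral is the volume under the graph of $F(\cdot,t)$. For small $t$ it is a polynomial in $\log t$ whose coefficients are Puiseux series. So it either vanishes, or is asymptotic to $Ct^{a}|\log t|^{b}$ with $a$ rational and $b$ a nonnegative integer. It tends to zero by dominated convergence, which forces $a>0$.

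Apply \eqref{eq:loj} to $F=\one\{0<|v^Tp(a,y\mid\bx)|\le t\}$, for each $a$ and each $v\in\cV$. By Proposition~\ref{prop:criteria}, this gives the first half of Assumption~\ref{a:margin}.

For the second half, we show that $(\bx,c)\mapsto\Gamma(c;p_{\bx})$ is globally subanalytic on $[0,1]^d\times\cC$. Each vertex of $\cD_{ay}(c)$ is the value of one of finitely many affine maps $u_I(c,y)$. On each of finitely many globally subanalytic sets of $(\bx,c,y)$, the integrand defining $\Gamma$ therefore equals an analytic function $u_I(c,y)^Tp(a,y\mid\bx)$. Take a cell decomposition compatible with these sets, with $y$ as the last coordinate. Over each cell in $(\bx,c)$, the integral is a finite sum of differences of analytic antiderivatives, evaluated at globally subanalytic endpoints. This proves the claim.

It follows that $\bar\mu$ is bounded and globally subanalytic. For each $\bx$, the continuity of $\Gamma(\cdot\,;p_{\bx})$ on the compact set $\cC$ gives $\bar\mu(\bx,t)\to0$ as $t\downarrow0$. Apply \eqref{eq:loj} to $F=\bar\mu$, use Proposition~\ref{prop:criteria}, and take the smallest of the finitely many exponents obtained. \qed

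\section{Proof of Theorem~\ref{thm:minimax}}

Put $D=d+1$ and $w=(\bx,y)\in[0,1]^D$.

\subsection{Upper bound}

Since $\bX$ is uniform and $\lambda_z=1/2$, the function $p_z(a,y\mid\bx)/2$ is the joint density of the data. On the training half, estimate it by projection onto piecewise polynomials of degree $\lceil\beta\rceil$, on cubes with side of order $n^{-1/(2\beta+D)}$. Put $\kappa=n^{-\beta/(2\beta+D)}$. At every point the bias is $O(\kappa)$ and the fourth central moment is $O(\kappa^4)$. Clip the resulting estimate of $p_z$ to $[1/H,H]$, and normalize it at each $\bx$. The pointwise error is then at most a constant times the sum of the original error and its $\bar\nu$-integral. Hence $\sup_{a,w}\E\,e^4\lesssim\kappa^4$.

Take $\wh\lambda=\lambda$. By \eqref{eq:bias}, \eqref{eq:regret} and \eqref{eq:mulin},
\[
\E|\wh\cL-\cL|\lesssim n^{-1/2}+\kappa^2+\int\min(\kappa,\kappa^3/\Delta^2)\,d\Qb .
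\]
Splitting the integral at $\Delta=2^i\kappa$ bounds it by a constant times $\kappa\sum_{i\ge0}4^{-i}(2^i\kappa)^\alpha\lesssim\kappa^{1+\alpha}$. Since $\alpha\le1$, the total is $O(n^{-\rho})$, uniformly over the class.

\subsection{Lower bound}

\paragraph{A submodel.}
Let $\delta(\bx,y)$ satisfy $|\delta|\le1/4$ and $\bar\delta(\bx)=\int\delta(\bx,y)\,dy>0$. Set
\[
p_1(1,y\mid\bx)=p_1(0,y\mid\bx)=\tfrac12,\qquad p_0(1,y\mid\bx)=\tfrac12-\delta,\qquad p_0(0,y\mid\bx)=\tfrac12+\bar\delta .
\]
This law belongs to the IV model. To see this, take never-takers, compliers and defiers in proportions $\bar\delta$, $1/2$ and $1/2-\bar\delta$. Give $Y(1)$ a density proportional to $1/2-\delta$ among defiers, and let all other potential outcomes be uniform. Writing $\delta_-=\max(-\delta,0)$, formula \eqref{eq:22} gives
\[
\Gamma(\tfrac12;p_{\bx})=\frac{\bar\delta-1}2+\int y\,\delta_-\,dy,\qquad
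\partial_c\Gamma(\tfrac12;p_{\bx})=-2\int\delta_-\,dy .
\]
By concavity in $c$,
\begin{equation}\label{eq:sub}
\cL\ge\frac12\Big(\int\delta\,dw-1\Big)+\int y\,\delta_-\,dw,\qquad\text{with equality if }\delta\ge0 .
\end{equation}
Comparing the constants $\delta=1/8$ and $\delta=1/8+n^{-1/2}/8$ by Le Cam's two-point method gives the lower bound $n^{-1/2}$. It remains to treat the case $2\alpha\beta<D$.

\paragraph{Perturbations.}
Put $b=n^{-(1+\eta)/(2\beta+D)}$, $\kappa=b^\beta$ and $\ell=\kappa^{\alpha/D}$. Take $n$ large enough that $\ell\le1/4$ and $\kappa\le1/16$. Define
\[
\delta_0(w)=\kappa+\frac1{8D}\sum_{i=1}^D\big(|w_i-\tfrac12|-\ell\big)_+^{D/\alpha}.
\]
This function equals $\kappa$ on the central cube of side $2\ell$. Since $\alpha\beta<D$, that cube contains $m\asymp(\ell/b)^D\to\infty$ cubes $Q_j=w^{(j)}+[0,b)^D$ that are pairwise disjoint.

Choose a smooth $\psi$ with compact support in $(0,1)^D$, such that $\int\psi(\bx,y)\,dy=0$ for all $\bx$, $|\psi|\le2$ and $\min\psi<-1$. By rescaling and Sard's theorem, we may also suppose that $-1$ is a regular value of $\psi$. For $\xi_1,\dots,\xi_m\in[0,1/4]\cup\{1\}$, let
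\[
\delta_\xi(w)=\delta_0(w)+\kappa\sum_{j=1}^m\xi_j\,\psi\{(w-w^{(j)})/b\}.
\]

We check that these laws lie in $\mathcal P(\alpha,\beta,H)$. We have $|\delta_\xi|\le1/4$. The H\"older norms are bounded, because $D/\alpha>\beta$ and $\kappa=b^\beta$. The function $\bar\delta_\xi=\bar\delta_0$ is bounded away from zero, which settles \eqref{eq:cross} for $a=0$. For $a=1$ there are two cases. If $t\ge\kappa/4$, the set $\{|\delta_\xi|\le t\}$ lies in a cube of side $O(t^{\alpha/D})$. If $t<\kappa/4$, it lies in the cubes with $\xi_j=1$. Since $-1$ is a regular value, its volume is then $O(\ell^Dt/\kappa)=O(\kappa^{\alpha-1}t)=O(t^\alpha)$. None of these constants depends on $\eta$ or $\xi$.

\paragraph{Two priors.}
Fix an integer $J$ with $\eta(J+1)/2>1+\eta$. Take $J+1$ distinct points of $[0,1/4]$, together with the point $1$. The divided-difference weights on these $J+2$ points annihilate polynomials of degree at most $J$, and the weight at $1$ is positive. Normalizing their positive and negative parts gives probability measures $\Pi_1$ and $\Pi_0$ with the same first $J$ moments. Moreover $\Pi_1(\{1\})>0$ and $\Pi_0([0,1/4])=1$. Draw the $\xi_j$ independently from $\Pi_0$ or from $\Pi_1$.

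Under $\Pi_0$ we have $\delta_\xi>0$, so by \eqref{eq:sub} the bound equals the constant $\cL_0=(\int\delta_0\,dw-1)/2$. Under $\Pi_1$, with probability tending to one, at least a fixed positive fraction of the $\xi_j$ equal $1$. Since $y\ge1/4$ on the central cube, \eqref{eq:sub} then gives
\begin{equation}\label{eq:sep}
\cL-\cL_0\gtrsim m\,b^D\kappa\int(1+\psi)_-\,dw\asymp\kappa^{1+\alpha}=n^{-(1+\eta)\rho}.
\end{equation}

\paragraph{Indistinguishability.}
Say that an observation falls in cell $j$ if $Z=0$, $A=1$ and $(\bX,Y)\in Q_j$. The probability of this event is at most $b^D$ and does not depend on $\xi$. Nor does the law of an observation that falls in no cell. Given that an observation falls in cell $j$, its rescaled position has density $1-\xi_j\kappa\psi/(1/2-\kappa)$ on the unit cube. Put $\zeta=\kappa^2(1/2-\kappa)^{-2}\int\psi^2$.

Condition on the cell memberships, and let $N_j$ be the count in cell $j$. The two mixture laws are then products over cells. In cell $j$, the squared $L_2$ distance between their densities is
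\[
\iint(1+\xi\xi'\zeta)^{N_j}\,d(\Pi_1-\Pi_0)(\xi)\,d(\Pi_1-\Pi_0)(\xi')\le\sum_{i>J}\binom{N_j}{i}\zeta^i .
\]
We have $\E\binom{N_j}{i}\le(nb^D)^i/i!$, $nb^D\zeta\asymp n^{-\eta}$ and $m\le b^{-D}\le n^{1+\eta}$. Total variation distance is subadditive over products, and on the unit cube it is bounded by the $L_2$ distance. By Jensen's inequality, the total variation distance between the two mixtures is at most
\[
m\Big\{\sum_{i>J}\frac{(nb^D\zeta)^i}{i!}\Big\}^{1/2}\lesssim n^{1+\eta-\eta(J+1)/2}\longrightarrow0 .
\]
An estimator with worst-case risk $o(n^{-(1+\eta)\rho})$ along a subsequence would, by \eqref{eq:sep}, give a consistent test between the two mixtures along that subsequence. This is impossible. The minimax risk is therefore at least a constant times $n^{-(1+\eta)\rho}\ge n^{-\rho-\eta}$. \qed

\end{document}
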